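# On transient bounds for time-homogeneous Markov chains with uncertain data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blanc and den Hertog bound the n-step probabilities of an uncertain Markov chain by a linear program in which the transition matrix may change at every step. We study how far their upper bound can be improved when the matrix is unknown but constant. For column-wise uncertainty and a nonnegative performance measure, the bound exceeds the largest value that a single matrix attains within n steps by a factor of at most $C^n$. Here $C$ is an absolute constant, independent of the number of states. In particular, the bound on the probability of absorption within n steps can be improved by at most this factor. Averaging gives only $n^n$, a factor that is attained by convex regions that are not column-wise. An absorbing chain with box constraints shows that exponential growth does occur. Unless P = NP, no polynomial-time method avoids it. The main tool is a theorem on labelling the states of an ordered Markov chain with the times at which they are visited.

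**Keywords:** Markov chain; Interval uncertainty; Time-homogeneity; Stationary policy; Hardness of approximation.

## 1 Introduction

When transition probabilities are estimated, the modeller usually believes in one true matrix, of which only an uncertainty region is known. Tractable bounds on the behaviour after n steps let the matrix vary within this region from step to step. How much is lost in this way? Blanc and den Hertog [4, Sect. 3.3] solve the time-varying problem with box constraints by linear programming (LP). They observe in their Remark 9 that their transformation fails for a time-homogeneous chain, for which the LP gives only a bound.

For the probability of absorption within n steps, we show that the worst-case ratio between their upper bound and the true maximum is $2^{\Theta(n)}$. The upper estimate on the ratio holds for any number of states and any column-wise uncertainty region, including ellipsoidal and nonconvex ones. It extends to arbitrary nonnegative performance measures if the homogeneous chain may attain its value at any time up to n. The lower estimate needs only box constraints. It also holds, with a smaller exponent, for every upper bound computable in polynomial time, unless P = NP. For absorption probabilities, the worst-case accuracy of the LP as a function of n is thus optimal up to the constant in the exponent.

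Several lines of research are related. Time-varying uncertain chains are the subject of [5] and [6]. The time-varying and homogeneous models give the same bounds for discounted costs over an infinite horizon [11], and for hitting probabilities without a deadline [8]. Our question can also be read as a comparison of stationary and time-dependent policies in a finite-horizon Markov decision process. The complexity of such policy classes is studied in [10]. NP-hardness of an exact problem for strategies that ignore a counter is proved in [1].

The closest results known to us come from reinforcement learning. Li, Wang and Yang [9] compare stationary and time-dependent policies up to a factor $N^{O(N)}$, where N is the number of states. Zhang, Ji and Du [13] obtain a much smaller factor for the expected number of returns to the initial state. We allow an arbitrary initial distribution and target, and our factor does not involve N. In this generality we know of no earlier estimate independent of N that improves on $n^n$.

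Two ingredients of the proof are borrowed. Passing from an operator norm to a set that a chain rarely leaves is familiar from Cheeger-type inequalities, see e.g. [3]. Random labelling of states is the idea of colour-coding [2].

Section 2 states the upper estimate and transforms it into a labelling problem, which is solved in Section 3. Section 4 contains the matching construction and the hardness result. Section 5 lists what remains open. Inequalities between vectors or matrices are meant entrywise.

## 2 Markov chains with column-wise constraints

### 2.1 Problem formulation

Let $\mathcal S$ be a finite state space, $\alpha$ an initial distribution and $c\ge 0$ a vector of objective coefficients. Let $\mathcal U$ be a nonempty compact set of transition matrices. Put

$$U_n=\max_{P_1,\dots,P_n\in\mathcal U}\alpha^TP_1\cdots P_nc,\qquad H_n=\max_{P\in\mathcal U}\alpha^TP^nc. \tag{1}$$

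Clearly $H_n\le U_n$. For box constraints $P_-\le P\le P_+$, the value $U_n$ is computed by the LP (49) of [4]. If $\alpha$ is uncertain as well, the upper estimates below apply after fixing an $\alpha$ that is optimal for the time-varying problem.

Following [4], where the transposed matrix is used, we call $\mathcal U$ *column-wise* if the probabilities of leaving different states are constrained separately. Thus $P\in\mathcal U$ if and only if, for each i, row i of P lies in a given set $\mathcal U_i$.

Convexity alone gives the following elementary estimate.

**Proposition 1** *If $\mathcal U$ is convex, then $U_n\le n^nH_n$.*

**Proof** The matrix $R=(P_1+\dots+P_n)/n$ lies in $\mathcal U$, and $R^n\ge n^{-n}P_1\cdots P_n$. □

**Example 1** Let state $i=1,\dots,n$ lead to state $i+1$ with probability $\theta_i$, and to an absorbing failure state otherwise. The chain starts in state 1, and c is the indicator of the absorbing state $n+1$. The region given by $\theta\ge0$, $\sum_i\theta_i=1$ is convex but not column-wise. Here $U_n=1$ and $H_n=\max\prod_i\theta_i=n^{-n}$, so Proposition 1 is sharp. □

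Column-wise regions behave differently.

**Theorem 1** *There is an absolute constant $C\ge1$ such that, for every column-wise $\mathcal U$, every $\alpha$, every $c\ge0$ and every $n\ge1$,*

$$U_n\le C^n\max_{0\le k\le n}H_k .$$

**Corollary 1** *Let $\mathcal U$ be column-wise and $c\ge 0$.*

*(a) If c is the indicator of a set of states that are absorbing for every $P\in\mathcal U$, then $U_n\le C^nH_n$.*

*(b) If $\mathcal U$ is convex and $Qc\ge\beta c$ for some $Q\in\mathcal U$ and $0<\beta\le1$, then $U_n\le(2C/\beta)^nH_n$. This covers the n-step probability of any state i for which a value $p_{ii}\ge\beta$ is admissible.*

*(c) The maximum of the accumulated value $\sum_{k=0}^n\alpha^TP_1\cdots P_kc$ is at most $(n+1)C^n$ times its maximum under $P_1=\dots=P_n$.*

**Proof** In case (a), $H_k$ is nondecreasing in k. For (b), note that
$$\left(\tfrac12(R+Q)\right)^nc\ge2^{-n}R^kQ^{n-k}c\ge(\beta/2)^nR^kc$$
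for all $R\in\mathcal U$ and $k\le n$. For (c), apply Theorem 1 to each term. □

### 2.2 Transformation into a labelling problem

Let $X_1,\dots,X_m$ be a Markov chain, not necessarily homogeneous, on a finite set $\mathcal X$ of symbols. A pair $(x,t)$ *occurs* if $\Pr(X_t=x)>0$. We call the chain *ordered* if the occurring pairs can be given real *keys* $\kappa(x,t)$ such that

- **(O1)** $\kappa(X_1,1)<\kappa(X_2,2)<\dots<\kappa(X_m,m)$ with probability one;
- **(O2)** $\kappa(x,t)\ge\kappa(x,t')$ whenever $t<t'$ and both pairs occur.

A strictly increasing real-valued chain is an example, with $\kappa(x,t)=x$. By (O1) and (O2), no path of an ordered chain repeats a symbol. Different paths may still visit one symbol at many different times.

**Theorem 2** *There is an absolute constant $C_0\ge1$ such that every ordered Markov chain of length m has a labelling $\chi:\mathcal X\to\{1,\dots,m\}$ with*

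$$\Pr\big(\chi(X_t)=t\text{ for all }t\big)\ge C_0^{-m}.$$

We say that $\chi$ *succeeds* on the paths in this event. Theorem 2 is proved in Section 3. We first show how it applies, even though the chains in (1) may have cycles.

**Proof of Theorem 1** Assume $U_n>0$. We use a rounded form of dynamic programming, with values in $\mathcal D=\{0\}\cup\{2^k:k\in\mathbb Z\}$.

Let $g_0(i)$ be the largest element of $\mathcal D$ not exceeding $c_i$. For $r\ge1$, let $g_r(i)$ be the maximum of $g_{r-1}(i)$ and the largest $\theta\in\mathcal D$ for which some $p\in\mathcal U_i$ satisfies

$$\sum_{j:\ g_{r-1}(j)\ge\theta}p_j\,g_{r-1}(j)\ge\theta. \tag{2}$$

Suppose $s=\sum_jp_jg_{r-1}(j)>0$. Then the power of two $\theta\in(s/4,s/2]$ satisfies (2), because the omitted terms sum to at most $\theta$. Hence $g_r\ge\frac14Pg_{r-1}$ for all $P\in\mathcal U$. Since $g_0\ge c/2$,

$$\Gamma:=\alpha^Tg_n\ge\tfrac12\,4^{-n}U_n. \tag{3}$$

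Call $(i,r)$ a *corner* if $g_r(i)>g_{r-1}(i)$, where $g_{-1}=0$. Its *value* is $g_r(i)$. For each corner with $r\ge1$, fix a row $p^{(i,r)}\in\mathcal U_i$ that satisfies (2) with $\theta=g_r(i)$. If $g_r(i)>0$, let $\langle i,r\rangle$ be the unique corner $(i,r')$ with $r'\le r$ and value $g_r(i)$.

Define an auxiliary Markov chain on the corners as follows.

- It starts in $\langle i,n\rangle$ with probability $\alpha_ig_n(i)/\Gamma$.
- From $(i,r)$ with $r\ge1$ it moves to $\langle j,r-1\rangle$. Here j is drawn from the states with $g_{r-1}(j)\ge g_r(i)$, with probability proportional to $p^{(i,r)}_jg_{r-1}(j)$.
- It stops when $r=0$.

Along a trajectory r decreases strictly and the value does not decrease. By (2), the normalizing constant of a step from $(i,r)$ is at least $g_r(i)$. The values therefore telescope, and a trajectory $(i_0,r_0),\dots,(i_k,0)$ has probability at most

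$$\frac1\Gamma\,\alpha_{i_0}\Big(\prod_{l=0}^{k-1}p^{(i_l,r_l)}_{i_{l+1}}\Big)c_{i_k}. \tag{4}$$

Next we give all trajectories the same length $m=n+1$. For $t=1,\dots,m$, let $(i,r)$ be the first corner on the trajectory with $r\le m-t$. Put $X_t=i$ if $r=m-t$. Otherwise let $X_t$ be the new symbol $(i,r,t)$. The pair $(X_t,t)$ determines this corner, and the later symbols depend only on the trajectory from this corner onwards. So $X_1,\dots,X_m$ is a Markov chain.

Give the pair $(X_t,t)$ the key $m\log_2g_r(i)+t$. Then (O1) holds. For (O2), note that each new symbol occurs at only one time. If a state i occurs at times $t<t'$, then $(i,m-t)$ and $(i,m-t')$ are both corners, so $g_{m-t}(i)\ge2g_{m-t'}(i)$. Since $t'-t<m$, (O2) follows.

Let $\chi$ be given by Theorem 2. Let row i of a matrix R be $p^{(i,m-\chi(i))}$ if this row is defined, and any element of $\mathcal U_i$ otherwise. As $\mathcal U$ is column-wise, $R\in\mathcal U$.

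A trajectory on which $\chi$ succeeds has $r_l=m-\chi(i_l)$ for all l. It is therefore determined by $i_0,\dots,i_k$, and all rows in (4) are rows of R. Summing (4) over these trajectories gives

$$C_0^{-(n+1)}\,\Gamma\le\sum_{k=0}^n\alpha^TR^kc\le(n+1)\max_{k\le n}H_k .$$

Together with (3), this proves the theorem with $C=16C_0^2$. □

**Remark 1** Suppose that, in the graph of possible transitions, no state from which the support of c can be reached lies on a cycle or loop. Then $U_n\le C_0^{n+1}H_n$ for column-wise $\mathcal U$ and any $c\ge0$. Indeed, if $U_n>0$, the path weights in an optimal product $\alpha^TP_1\cdots P_nc$, divided by $U_n$, define a Markov chain of length $n+1$. A topological numbering of the states provides keys. Apply Theorem 2, and take row i from $P_{\chi(i)}$ whenever $\chi(i)\le n$. □

## 3 Labelling of ordered Markov chains

This section proves Theorem 2. We split the symbols and the times into two corresponding groups, at a cost that is subexponential in m, and then treat the groups recursively.

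Two operations preserve the class of ordered Markov chains. One is passing to a subsequence of the times. The other is conditioning on a *product event* $\{X_t\in A_t\text{ for all }t\}$ of positive probability.

### 3.1 Tubes

Fix an ordered chain of length $m\ge200$. Let $w(x)=\sum_t\Pr(X_t=x)$ and $w(S)=\sum_{x\in S}w(x)$, so that $w(\mathcal X)=m$.

We first prune the law of the chain. As long as some pair $(x,t)$ carries positive mass smaller than $w(x)/(2m^2)$, delete all paths through it, keeping w fixed. Each pair is deleted at most once, so the total loss is at most $m\cdot m/(2m^2)=\frac12$.

Let $\nu$ be the remaining, unnormalized measure, with marginals $\nu_t$. It is the restriction of the original law to a product event, so it has the Markov property. Moreover,

$$\nu_t(x)\le w(x)\le2m^2\nu_t(x)\qquad\text{whenever }\nu_t(x)>0. \tag{5}$$

Paths of $\nu$-mass zero are ignored in this subsection.

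A *tube* consists of a window of times $I=\{a,\dots,b\}$ and sets $S_t\subseteq\operatorname{supp}\nu_t$, $t\in I$, such that its *event*
$$E=\{X_t\in S_t\text{ for all }t\in I\}$$
has positive mass. Its *length* is $b-a$, its *body* is $S=\bigcup_{t\in I}S_t$, and its *quality* is $\nu(E)/w(S)$.

A *range* is a set of consecutive elements of the finite ordered set of all key values. A tube *lies in* the range J if $\kappa(x,t)\in J$ for all $t\in I$ and $x\in S_t$.

A time is *far* if its distance to I exceeds $\sqrt m$. The tube is *isolating* if at least half of the mass of E consists of paths that are outside S at all far times.

The first lemma fills in a tube between two times.

**Lemma 1** *Let $s<s'$, let E be an event determined by $X_1,\dots,X_s$, and let $E'=E\cap\{X_{s'}\in B\}$ have mass $p>0$. Suppose that on $E'$ the keys at times s and $s'$ belong to a range J. Then there are sets $S_t\subseteq\operatorname{supp}\nu_t$, $s<t<s'$, with keys in J, such that*

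$$\nu\big(E'\cap\{X_t\in S_t\text{ for }s<t<s'\}\big)\ge\frac p2,\qquad \sum_{s<t<s'}w(S_t)\le\frac{4m^4\,\nu(E)\,\nu_{s'}(B)}{p}.$$

*The same holds with the direction of time reversed.*

**Proof** Put $\theta=p/(2m\,\nu_{s'}(B))$ and

$$S_t=\{x\in\operatorname{supp}\nu_t:\ \kappa(x,t)\in J,\ \ \nu(E\mid X_t=x)\ge\theta\}.$$

On $E'$ all intermediate keys belong to J, by (O1). Given $X_t$, the event E is independent of $X_{s'}$. Hence

$$\nu(E'\cap\{X_t\notin S_t\})\le\sum_x\theta\,\nu(X_t=x,\ X_{s'}\in B)=\frac p{2m}.$$

Summing over t gives the first inequality. The second follows from $\nu_t(S_t)\le\nu(E)/\theta$ and (5). The argument is symmetric in time. □

Put $K=36m^6$. A tube that is not isolating can be made longer at a small cost.

**Lemma 2** *If a tube of quality q lies in J and is not isolating, then J contains a tube that is longer by more than $\sqrt m$ and has quality at least $q/K$.*

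**Proof** There is a far time $s'$ with $p:=\nu(E\cap\{X_{s'}\in S\})\ge\nu(E)/(2m)$. Let B be the set of $x\in S$ with $\nu(E\cap\{X_{s'}=x\})>0$.

Suppose $s'>b$, and let $x\in B$. By (O1), $\kappa(x,s')$ exceeds the key at time b of some path in E. Also $x\in S_t$ for some $t\le b$, so $\kappa(x,s')\le\kappa(x,t)$ by (O2). Thus $\kappa(x,s')$ lies between two elements of J, and belongs to J. If $s'<a$, both comparisons are reversed, with the same conclusion.

Put $S_{s'}=B$, and fill in the times between I and $s'$ by Lemma 1. The new event has mass at least $\nu(E)/(4m)$. Since $B\subseteq S$ and $\nu_{s'}(B)\le w(S)$, the new body has weight at most $(1+8m^5)w(S)\le9m^5w(S)$. □

Conversely, a long tube of very low quality yields a shorter tube of much higher quality.

**Lemma 3** *Let $d\ge1$ be an integer. If a tube of length at least $6d$ and quality q lies in J, then J contains a tube of length d and quality at least $q^{2/3}/K$.*

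**Proof** Let $t_j=a+jd$ for $j=0,\dots,6$. Let $\mathcal L_j$ be the space of functions on $S_{t_j}$, extended by zero, with the norm of $L^2(\nu_{t_j})$. Define $T_j:\mathcal L_j\to\mathcal L_{j-1}$ by letting $(T_jg)(x)$ be the conditional $\nu$-expectation of $g(X_{t_j})$ given $X_{t_{j-1}}=x$. These operators have norm at most one. By the Markov property and (5),

$$\nu(E)\le\langle\mathbf 1,T_1\cdots T_6\mathbf 1\rangle\le w(S)\prod_{j=1}^6\|T_j\|.$$

So $\lambda:=\|T_j\|\ge q^{1/6}$ for some j. Write $s=t_{j-1}$ and $s'=t_j$.

As $T_j$ has a nonnegative kernel, there are nonnegative unit vectors $f\in\mathcal L_{j-1}$ and $g\in\mathcal L_j$ with $\int f(X_s)g(X_{s'})\,d\nu=\lambda$. Write the integrand as the minimum of its two factors times their maximum. The Cauchy–Schwarz inequality gives

$$\lambda^2\le2\int\min\{f(X_s)^2,g(X_{s'})^2\}\,d\nu. \tag{6}$$

For $u>0$ let $A=\{f^2>u\}$ and $B=\{g^2>u\}$, and put
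$$p=\nu(X_s\in A,\ X_{s'}\in B),\qquad V=\nu_s(A)+\nu_{s'}(B).$$
The integral of V over u equals 2. By (6), the integral of p is at least $\lambda^2/2$. Hence some u has $V>0$ and $p\ge\lambda^2V/4$.

Take A and B as the end sets of a tube, and fill it in by Lemma 1, applied to the event $\{X_s\in A\}$. This tube lies in J, and its event has mass at least $\lambda^2V/8$. By (5) and Lemma 1, its body has weight at most

$$2m^2V+\frac{4m^4\cdot V^2/4}{p}\le\frac{6m^4V}{\lambda^2}.$$

Its quality is therefore at least $\lambda^4/(48m^4)\ge q^{2/3}/K$. □

### 3.2 Separation of a window

Put

$$d=\lfloor m/20\rfloor,\qquad M=K^{\sqrt m},\qquad\rho=\frac1{4K^3M^2},\qquad\eta=\frac\rho{2M}.$$

Call a set T of times *admissible* if there is a window I of length between d and $3m/4$ such that T contains I and no time far from I. There are at most $m^24^{\sqrt m}$ admissible sets. Since $m\ge200$, each satisfies

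$$m/20\le|T|\le\tfrac34m+1+2\sqrt m\le19m/20. \tag{7}$$

For $S\subseteq\mathcal X$, let $T(S)=\{t:X_t\in S\}$ be the random set of times spent in S.

**Lemma 4** *Every ordered chain of length $m\ge200$ has a nonempty set S of occurring symbols with*
$$\Pr(T(S)\text{ is admissible})\ge\eta\,w(S).$$

**Proof** The supports of $\nu_1,\dots,\nu_{d+1}$ form a tube of length d and quality at least $1/(2m)\ge\rho$. Choose an inclusion-minimal range J that contains a tube of length d and quality at least $\rho$.

Starting from this tube, apply Lemma 2 as long as the tube is not isolating and has length at most $3m/4$. There are fewer than $\sqrt m$ applications, so the final tube has quality at least $\rho/M$. If its length is at most $3m/4$, it is isolating, and its body is the required set.

Suppose that its length exceeds $3m/4$. By (O1), J has at least two elements. Split it into nonempty ranges $J_1<J_2$, and let $h=\lfloor(a+b)/2\rfloor$. By (O1) again, each path in E either has all its keys at times $a,\dots,h$ in $J_1$, or has all its keys at times $h,\dots,b$ in $J_2$.

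One of these cases carries at least half of the mass of E. Restrict the window and the sets $S_t$ accordingly. This gives a tube in $J_1$ or $J_2$, of quality at least $\rho/(2M)$ and length at least $3m/8-\frac12\ge6d$. By Lemma 3, this smaller range contains a tube of length d and quality at least

$$\frac1K\Big(\frac\rho{2M}\Big)^{2/3}=\rho .$$

This contradicts the minimality of J. □

The set in Lemma 4 may be visited very rarely. Combining many such sets removes the factor $w(S)$.

**Lemma 5** *There is an absolute constant $A_0$ such that every ordered chain of length $m\ge200$ has a set S of symbols and an admissible set T with*

$$\Pr(T(S)=T)\ge\exp(-A_0\sqrt m\,\ln m).$$

**Proof** Construct disjoint sets $S^1,S^2,\dots$ by applying Lemma 4 to the chain conditioned on avoiding all earlier sets. This is conditioning on a product event. Stop when that event has probability zero, which happens after finitely many steps.

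Let $F_j$ be the event that the path avoids $S^1,\dots,S^{j-1}$ and visits $S^j$. These events partition the paths of positive probability. Let $G_j\subseteq F_j$ be the event that, in addition, $T(S^j)$ is admissible. The weight of a set is at least the probability of visiting it, so Lemma 4 gives $\Pr(G_j)\ge\eta\Pr(F_j)$. Hence $\sum_j\Pr(G_j)\ge\eta$.

Select each $S^j$ independently with probability $1/m$, and let S be the union of the selected sets. A fixed path in $G_j$ visits at most m of the sets. With probability at least $\frac1m(1-\frac1m)^{m-1}\ge\frac1{3m}$, the only selected one among them is $S^j$, and then $T(S)=T(S^j)$.

So for some selection, $T(S)$ is admissible with probability at least $\eta/(3m)$. One admissible value then has probability at least $\eta/(3m^34^{\sqrt m})$. Finally, $\ln(1/\eta)=O(\sqrt m\ln m)$. □

### 3.3 The recursion

**Proof of Theorem 2** Let $e^{-F(m)}$ be the infimum, over all ordered chains of length m, of the best success probability. No path repeats a symbol, so independent uniform labels succeed with probability $m^{-m}$. Thus $F(m)\le m\ln m$.

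For $m\ge200$, take S and T from Lemma 5, and condition on the product event $T(S)=T$. The subsequence $(X_t)_{t\in T}$ is an ordered chain on S. Label S by the times in T, with success probability at least $e^{-F(|T|)}$.

Condition also on this success, which is again a product event. The remaining subsequence is an ordered chain on $\mathcal X\setminus S$, and we label that set by the remaining times. The two labellings have disjoint domains, so they combine into one. By (7),

$$F(m)\le A_0\sqrt m\ln m+\max_{m/20\le k\le19m/20}\{F(k)+F(m-k)\}. \tag{8}$$

For k in this interval, concavity gives $k^{3/4}+(m-k)^{3/4}\ge1.06\,m^{3/4}$. Choose $A_1>0$ such that $0.06A_1m^{3/4}\ge A_0\sqrt m\ln m$ for all m, and put $A_2=A_1+\ln200$. Then
$$F(m)\le A_2m-A_1m^{3/4}$$
holds for $m<200$, and by (8) and induction for all m. Take $C_0=e^{A_2}$. □

**Remark 2** Without the Markov property, $m^{-m}$ cannot be improved, even for strictly increasing sequences. This follows from a Ramsey argument of the kind used in [12].

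Fix k, and take any random labelling of a sufficiently long interval of integers. By Ramsey's theorem there are $mk$ integers among which, for each t, the probability $\Pr(\chi(i)=\chi(j)=t)$ varies by at most $1/k$ over the pairs $i\ne j$. Divide them into m consecutive blocks of size k. Let $f_s(t)$ be the fraction of block s with label t. Expanding the square gives $\mathbb E(f_s(t)-f_1(t))^2=O(1/k)$.

Now choose one element uniformly from each block. The labelling succeeds on this sequence with probability
$$\mathbb E\prod_tf_t(t)\le\mathbb E\prod_tf_1(t)+O(m/\sqrt k)\le m^{-m}+O(m/\sqrt k).$$
By the minimax theorem, a single distribution on increasing sequences enforces this bound against all labellings. □

## 4 Absorbing Markov chains with box constraints

This section shows that the exponential factor in Theorem 1 and Corollary 1(a) is necessary. We arrange a sequence of decisions, each of which is easy if the time is known. The difficulty is that a step lost at one decision can be regained at another. A binary search tree makes every such compensation expensive.

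### 4.1 Construction

Let $\Phi$ be a Boolean formula in conjunctive normal form with nonempty clauses. Let $\operatorname{val}(\Phi)$ be the largest fraction of its clauses that one assignment satisfies. For $n\ge6$ put

$$L=\lfloor(n-1)/5\rfloor,\qquad\varepsilon=2^{-L},\qquad\Lambda=L2^L.$$

Take a complete binary tree with $2^L$ leaves. Number its internal nodes $1,\dots,2^L-1$ so that left descendants of a node are smaller and right descendants are larger. On any path from the root to a leaf,

$$\text{each node with a left turn is larger than each node with a right turn.} \tag{9}$$

The chain has two absorbing states, *target* and *failure*, and c is the indicator of the target. Every node and leaf has an entry state. Each internal node v also has its own states for the clauses, literals and variables of $\Phi$. A *delay* is an extra state with a single successor. The transitions are as follows.

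1. The entry state of v leads to a uniformly chosen clause state.
2. A clause state leads to the state of each of its literals with an uncertain probability in $[0,1]$.
3. A positive literal leads to its variable with probability $\varepsilon^v$ (*early arrival*), and to failure otherwise. A negative literal leads with certainty through a delay to its variable (*late arrival*).
4. A variable state leads to the entry state of the left child (*quick exit*), or through a delay to that of the right child (*slow exit*). Both probabilities are uncertain in $[0,1]$.
5. The entry state of a leaf leads to the target with probability $\varepsilon^{\Lambda-\sigma}$, and to failure otherwise. Here $\sigma\le\Lambda$ is the sum of the nodes at which the path to this leaf turns right.

All other transition probabilities are zero. The chain starts with $n-1-5L$ deterministic steps that lead to the entry state of the root. The uncertainty region is given by box constraints, and the only cycles are the loops at the two absorbing states.

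**Proposition 2** *For this chain, $U_n=\varepsilon^\Lambda$ and*

$$\operatorname{val}(\Phi)^L\le H_n/U_n\le\operatorname{val}(\Phi)^L+2^{-L}.$$

**Proof** Suppress the transitions to failure in rules 3 and 5. Instead, give each path a *weight*, equal to the product of the survival probabilities it meets. The probability of absorption in the target by time n is the expected weight in this modified chain, counting only the paths that arrive by time n.

Call a node on a path *matched* if it has an early arrival and a slow exit, or a late arrival and a quick exit. A matched node takes five steps. Let $V_+$ be the set of nodes with an early arrival and a quick exit, which take four steps. Let $V_-$ be the set of nodes with a late arrival and a slow exit, which take six.

The path arrives by time n if and only if $|V_+|\ge|V_-|$. Its weight is $\varepsilon^{\Lambda+\Delta}$, where

$$\Delta=\sum_{v\text{ early}}v-\sum_{v\text{ slow}}v=\sum_{v\in V_+}v-\sum_{v\in V_-}v.$$

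By (9), every element of $V_+$ exceeds every element of $V_-$. Hence a path that arrives in time has weight $\varepsilon^\Lambda$ if all its nodes are matched, and weight at most $\varepsilon^{\Lambda+1}$ otherwise. In particular $U_n\le\varepsilon^\Lambda$.

If all previous nodes are matched, the time at which a variable state is reached shows whether the arrival was early or late. Time-varying matrices can therefore match all nodes with certainty, and $U_n=\varepsilon^\Lambda$.

Now fix a single matrix and a node v. Set each variable to true, independently, with the probability of its slow exit at v. Given the clause chosen at v, the probability of a match is a convex combination of the probabilities that its literals are true. This is at most the probability that the clause is satisfied. So v is matched with probability at most $\operatorname{val}(\Phi)$, whatever happened before.

Equality holds at every node if the exits follow an optimal assignment and each satisfied clause selects a true literal. The largest probability of matching all L nodes is thus $\operatorname{val}(\Phi)^L$. The other paths contribute between 0 and $\varepsilon^{\Lambda+1}$. □

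**Example 2** Let $\Phi$ consist of the two clauses $z$ and $\neg z$, so that $\operatorname{val}(\Phi)=\frac12$. The chain has $O(2^{n/5})$ states, and

$$U_n\ge2^{\lfloor(n-1)/5\rfloor-1}H_n .$$

With Corollary 1(a), the worst-case ratio for absorption within n steps is therefore $2^{\Theta(n)}$. If the target is made to lead to failure, the accumulated value equals the probability of reaching the target by time n. So the worst-case ratio in Corollary 1(c) is $2^{\Theta(n)}$ as well. □

### 4.2 Other polynomial-time bounds

Example 2 concerns the LP of [4]. The same construction limits every efficient method. We use the following result of Håstad [7]: for each $\delta>0$ it is NP-hard to distinguish satisfiable formulas with three literals per clause from those with $\operatorname{val}(\Phi)\le\frac78+\delta$.

**Theorem 3** *Fix $n\ge31$ and a factor $1\le\gamma<\frac12(9/8)^{\lfloor(n-1)/5\rfloor}$. For chains with rational box constraints and an absorbing target, it is NP-hard to compute a number $\hat H$ with $H_n\le\hat H\le\gamma H_n$.*

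**Proof** For fixed n, the chain of Section 4.1 can be written down in time polynomial in the size of $\Phi$. If $\Phi$ is satisfiable, Proposition 2 gives $\hat H\ge\varepsilon^\Lambda$. If $\operatorname{val}(\Phi)\le\frac89$, it gives $\hat H\le2\gamma(8/9)^L\varepsilon^\Lambda<\varepsilon^\Lambda$. So $\hat H$ distinguishes the two cases. □

On the other hand, the LP of [4] computes $\hat H=U_n$ in polynomial time. By Corollary 1(a), it achieves $\gamma=C^n$ on all these chains.

## 5 Final remarks

Our results determine the order of the exponent but not its constant. The value of C given by the proof is large, so for convex regions and small n Proposition 1 remains the better estimate. The absorption probabilities in Section 4 are also very small. The construction concerns relative accuracy for rare events and gives no useful additive gap.

One case of the n-step problem with box constraints remains open. Suppose that the chain has cycles, that the target cannot be held with a probability bounded away from zero, and that the homogeneous chain must be in the target exactly at time n. Theorem 1 then guarantees a good value only at some time $k\le n$. Over all chains and targets, our estimates for the worst case of $U_n/H_n$ are therefore $2^{\Omega(n)}$ and $n^n$. We expect the former to be the true order.

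Finally, the proof of Theorem 2 does not yield an efficient algorithm. It would be useful to find in polynomial time a single matrix that attains the guarantee of Theorem 1.
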